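\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Sharp Logarithmic Instance Optimality Bound for the Isotonic Mechanism under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an author's complete ranking of her $n$ papers gives the most accurate least squares correction of their review scores. For Gaussian noise, we first prove that least squares under any constraint made of pairwise comparisons pays, at every signal, the cost of quantizing that signal. It follows that, at every signal and noise level, the risk of the Isotonic Mechanism is at most $(2+\sqrt{\ln(en)})^2$ times the risk of any truthful knowledge partition. Against partial orders, the worst ratio is exactly $(\frac12+o(1))\ln n$, and it grows to $\Theta(n^{1/3})$ if the complete ranking is itself replaced by an arbitrary finer partial order. Truthful coarse rankings attain both rates, which determines how far Su's conjecture that finer information is more accurate holds under Gaussian noise.
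\end{abstract}

\section{Introduction}

Order constraints are among the oldest forms of side information in estimation and learning \cite{ayer,barlow,rwd}. They need no parametric model, and they are routinely used to correct noisy scores, for example in classifier calibration \cite{zadrozny}. A recent application is the peer review of machine learning conferences. In the Isotonic Mechanism \cite{su21,su22}, an author ranks her own submissions, and the review scores are replaced by their least squares fit under that ranking. An author with an additive convex utility does best by ranking truthfully. The mechanism has been tested at ICML \cite{icml} and extended to exponential families \cite{yan}, to shared authorship \cite{wu} and to the selection of awards \cite{wen}.

A complete ranking is only one of the things that the organizer could ask for. In the general model of \cite{su22}, the space of quality vectors is divided into sets, which form a \emph{knowledge partition}. The author names a set, and the scores are projected onto it. Su showed that every set of a truthful partition is a union of rankings, and that coarse rankings, which only sort the papers into tiers, are truthful too. The complete ranking is therefore the finest truthful question, and it has been called optimal for this reason \cite{su22,yan}. Whether it is also the most accurate is a separate matter. Su conjectured that finer truthful information gives a smaller squared error, and supported this for Gaussian noise in the limits of vanishing and diverging variance \cite{su22}. These limits say nothing about a fixed noise level.

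The risk of isotonic regression itself is well understood. It attains the minimax rate over signals of bounded variation \cite{zhang,yan}, and it satisfies oracle inequalities that adapt to piecewise constant signals \cite{cgs,bellec,sgp}. The accompanying lower bounds are minimax \cite{ghz} or locally minimax around special signals \cite{cgs}. They take a supremum over signals, so they do not prevent another constraint from being far more accurate at the true one.

General convexity arguments do not settle the comparison either. Projection onto a convex set that contains the signal always improves on the raw scores. However, an order constraint can increase the error of an individual coordinate \cite{lee}, and the smaller of two nested convex bodies can have the larger total risk \cite{alghattas}. We are not aware of an earlier bound that compares the complete ranking with all of its ordinal competitors at every signal and noise level.

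We give such a bound for Gaussian noise and show that it is sharp. No constraint made of pairwise comparisons, convex or not, improves on the complete ranking by more than a factor $(1+o(1))\ln n$. For partial orders, the largest possible improvement is $(\frac12+o(1))\ln n$. This protection is special to the complete ranking, since refining one partial order to another can multiply the risk by order $n^{1/3}$, and by no more. The upper bounds rest on one observation: if an ordinal estimator is accurate at a signal, then that signal can be rounded to few levels with small distortion.

Section~\ref{sec:prob} defines the estimators and the risk ratios. Section~\ref{sec:quant} proves the quantization bound and deduces the logarithmic guarantee against all ordinal constraints. Section~\ref{sec:thr} compares two partial orders threshold by threshold, which gives the constant $\frac12$ and the exponent $\frac13$. Section~\ref{sec:lower} constructs truthful coarse rankings that attain both.

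\section{Problem Definition}\label{sec:prob}

There are $n\ge2$ items, indexed by $[n]=\{1,\dots,n\}$, with an unknown quality vector $R\in\RR^n$. We observe the scores
\begin{align}
y=R+\sigma z,\qquad z\sim\mathcal N(0,I_n).
\end{align}
For a closed set $S$, let $\Pi_S(y)$ be a point of $S$ nearest to $y$ in the Euclidean norm. It is unique for almost every $y$. Its risk is
\begin{align}
\rho_S(R)=\E\|\Pi_S(y)-R\|^2 .
\end{align}
All of our sets are cones, so ratios of risks depend only on $R/\sigma$. We take $\sigma=1$ throughout.

\begin{definition}
A \emph{ranking cone} is a set $\{x:x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\}$, where $\pi$ is a permutation. An \emph{ordinal set} is a nonempty union of ranking cones. An \emph{order cone} is a set $\{x:x_i\ge x_j\text{ whenever }i\succ j\}$, where $\succ$ is a partial order on $[n]$.
\end{definition}

An order cone is the union of the ranking cones of its linear extensions, so it is a convex ordinal set. A \emph{coarse ranking} is an ordered partition of the items into tiers of prescribed sizes. Its order cone places each item above all the items of later tiers. Two results of \cite{su22} connect these sets with incentives: the sets of a truthful knowledge partition are ordinal, and the coarse rankings with any given tier sizes form a truthful partition. We use these two results only to interpret our theorems.

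The Isotonic Mechanism has risk $\rho_C(R)$, where $C$ is a ranking cone containing $R$. If $R$ has ties, all such cones have the same risk by symmetry. Hence, when we compare with an order cone $K\ni R$, we may assume $C\subseteq K$.

\begin{definition}
The price of the complete ranking and the price of refinement are
\begin{align}
\Lambda_n=\sup_{R\in C\subseteq K}\frac{\rho_C(R)}{\rho_K(R)},\qquad
\Xi_n=\sup_{R\in K'\subseteq K}\frac{\rho_{K'}(R)}{\rho_K(R)},
\end{align}
where the suprema are over signals $R$, ranking cones $C$ and order cones $K',K$.
\end{definition}

If finer information were always more accurate, both prices would equal $1$. We will show that
\begin{align}
\Lambda_n=\left(\tfrac12+o(1)\right)\ln n,\qquad \Xi_n=\Theta(n^{1/3}).
\end{align}

We write $L=\ln n$, $x_+=\max\{x,0\}$ and $v(A)=\sum_{i\in A}v_i$. Scalar functions and shifts act on vectors entrywise. All asymptotic constants are absolute.

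We also need some standard facts on projections \cite{rwd}. Call $A\subseteq[n]$ an \emph{upper set} of an order cone $K$ if $\one_A\in K$. The cone is generated by these indicators and the constant vectors. Therefore, $p=\Pi_K(y)$ if and only if
\begin{align}
p\in K,\quad \ip{y-p}{p}=0,\quad (y-p)([n])=0,\quad (y-p)(A)\le0\ \text{ for every upper set }A.\label{eq:kkt}
\end{align}
Both $\Pi_K$ and $I-\Pi_K$ are $1$-Lipschitz. In particular, $\|\Pi_K(R+z)-R\|\le\|z\|$ when $R\in K$. Since $\Pi_K(R+z)-R=z-(I-\Pi_K)(R+z)$, we also have
\begin{align}
\left|\sqrt{\rho_K(R)}-\sqrt{\rho_K(r)}\right|\le\|R-r\|\qquad\text{for all }R,r\in\RR^n.\label{eq:lip}
\end{align}

\section{From an Accurate Ordinal Estimator to an Accurate Quantizer}\label{sec:quant}

In this section, $S$ is an arbitrary ordinal set. It need not be convex, and it need not contain $R$. Let $p=\Pi_S(y)$, and let $M$ be the orthogonal projection onto the vectors that are constant on each level set of $p$.

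\subsection{Response of an Ordinal Estimator to Noise}

\begin{lemma}\label{lem:avg}
For every $v\in\RR^n$, we have $p+\epsilon Mv\in S$ whenever $|\epsilon|$ is small enough. Consequently, $My=p$.
\begin{proof}
The point $p$ lies in a ranking cone contained in $S$. Adding $\epsilon Mv$ preserves the ties of $p$, and for small $|\epsilon|$ it also preserves the strict inequalities. So the perturbed point stays in that cone. Since $p$ is nearest to $y$, we get $\ip{y-p}{Mv}=0$ for every $v$, that is, $My=Mp=p$.
\end{proof}
\end{lemma}

The next lemma is a directional form of the relation between degrees of freedom and level sets \cite{mw}. For nonconvex sets, that relation is known to become an inequality \cite{hs}. We give a direct proof.

\begin{lemma}\label{lem:stein}
For every fixed $v\in\RR^n$,
\begin{align*}
\E\big[\ip vz\ip v{p-R}\big]\ge\E\|Mv\|^2 .
\end{align*}
\begin{proof}
The function $\Psi(y)=\max_{x\in S}\{\ip xy-\frac12\|x\|^2\}$ is convex, and the maximum is attained at $p$. Hence $p$ is a subgradient, and $\nabla\Psi(y)=p$ almost everywhere. By Lemma~\ref{lem:avg}, $\|p\|\le\|y\|$. The second difference
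\begin{align*}
\Psi(y+\epsilon v)+\Psi(y-\epsilon v)-2\Psi(y)
\end{align*}
is nonnegative for every $\epsilon$. For small $\epsilon$, the candidates $x=p\pm\epsilon Mv$ show that it is at least
\begin{align*}
2\epsilon^2\ip{Mv}{v}-\epsilon^2\|Mv\|^2=\epsilon^2\|Mv\|^2 .
\end{align*}
The Gaussian convolution $V(\epsilon)=\E\Psi(R+\epsilon v+z)$ is smooth, so Fatou's lemma gives $V''(0)\ge\E\|Mv\|^2$. On the other hand, $V'(\epsilon)=\E\ip{v}{\Pi_S(R+\epsilon v+z)}$ by dominated convergence. Differentiating the Gaussian density gives $V''(0)=\E[\ip vz\ip vp]$. We may replace $p$ by $p-R$ here because $\E z=0$.
\end{proof}
\end{lemma}

\subsection{An Equal Distortion Quantizer}

Lemma~\ref{lem:stein} says that the estimator follows the noise along any direction that is nearly constant on its level sets. We obtain many such directions from the rounding errors of a quantizer. For levels $a_1<\dots<a_N$ and $a_0=-\infty$, define
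\begin{align}
\varphi_j(x)=\big(\min\{x-a_{j-1},\,a_j-x\}\big)_+,\qquad j\in[N].
\end{align}
On $(a_{j-1},a_j)$, this is the distance from $x$ to the nearest level, and elsewhere it is zero. Since $\sum_j|\varphi_j'|\le1$ almost everywhere,
\begin{align}
\sum_{j}|\varphi_j(x)-\varphi_j(x')|\le|x-x'|.\label{eq:tent}
\end{align}

\begin{lemma}\label{lem:quant}
For every $R\in\RR^n$ and $\alpha>0$, there are levels $a_1<\dots<a_N$, with $1\le N\le n$, such that $\|\varphi_j(R)\|=\alpha$ for all $j\in[N]$ and $\|(R-a_N)_+\|\le\alpha$.
\begin{proof}
The continuous function $a\mapsto\|(a-R)_+\|$ goes from $0$ to $\infty$, which gives $a_1$. Suppose that $a_j$ has been chosen. If $\|(R-a_j)_+\|\le\alpha$, we stop. Otherwise, consider the continuous function $a\mapsto\|(\min\{R-a_j,a-R\})_+\|$. It vanishes at $a=a_j$, and it equals $\|(R-a_j)_+\|>\alpha$ for large $a$. So it equals $\alpha$ at some $a_{j+1}>a_j$. Each interval $(a_{j-1},a_j)$ contains an entry of $R$, so the process stops with $N\le n$.
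\end{proof}
\end{lemma}

Let $r$ be obtained by rounding each entry of $R$ to the nearest of these levels, with ties rounded down. Then $r$ has at most $N$ distinct values. Rounding is nondecreasing, so $r$ belongs to every order cone that contains $R$. Neither $N$ nor $r$ depends on $S$.

\begin{theorem}\label{thm:quant}
For every $R$, every $\alpha>0$ and every ordinal set $S$,
\begin{align*}
N\le\left(1+\frac2{\alpha^2}\right)\rho_S(R),\qquad \|R-r\|^2\le(2\alpha^2+4)\,\rho_S(R).
\end{align*}
\begin{proof}
The vectors $v_j=\varphi_j(R)/\alpha$ have unit norm and disjoint supports, so they are orthonormal. The vector $\varphi_j(p)/\alpha$ is constant on the level sets of $p$, so it lies in the range of $M$. Hence
\begin{align*}
1-\|Mv_j\|^2=\|v_j-Mv_j\|^2\le\alpha^{-2}\|\varphi_j(R)-\varphi_j(p)\|^2 .
\end{align*}
Summing over $j$ and using \eqref{eq:tent} in each coordinate gives $\sum_j\|Mv_j\|^2\ge N-\alpha^{-2}\|p-R\|^2$. By Lemma~\ref{lem:stein}, the inequality $ab\le(a^2+b^2)/2$ and Bessel's inequality,
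\begin{align*}
N-\frac{\rho_S(R)}{\alpha^2}\le\sum_{j=1}^N\E\big[\ip{v_j}z\ip{v_j}{p-R}\big]\le\frac{N+\rho_S(R)}2 .
\end{align*}
This is the first claim. The second follows from $\|R-r\|^2\le(N+1)\alpha^2\le2N\alpha^2$.
\end{proof}
\end{theorem}

\subsection{Logarithmic Instance Optimality}

We combine Theorem~\ref{thm:quant} with the oracle inequality of Bellec \cite{bellec}. It states that, for a ranking cone $C$, any $R\in\RR^n$ and any $r\in C$ with at most $N\le n$ distinct values,
\begin{align}
\rho_C(R)\le\|R-r\|^2+N\ln(en/N).\label{eq:bellec}
\end{align}

\begin{theorem}\label{thm:all}
For every ranking cone $C$, every $R\in C$ and every ordinal set $S$,
\begin{align*}
\rho_C(R)\le\left(2+\sqrt{\ln(en)}\right)^2\rho_S(R).
\end{align*}
In particular, this holds for every set $S$ of every truthful knowledge partition.
\begin{proof}
By \eqref{eq:bellec} and Theorem~\ref{thm:quant}, the ratio of the risks is at most $2\alpha^2+4+(1+2\alpha^{-2})\ln(en)$. Choose $\alpha^2=\sqrt{\ln(en)}$.
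\end{proof}
\end{theorem}

\begin{remark}
The competitor $S$ may be chosen with full knowledge of $R$ and $\sigma$, and it may even encode a false report. It only has to be fixed before the noise is drawn.
\end{remark}

\section{Comparing Partial Orders at Each Threshold}\label{sec:thr}

For order cones, Theorem~\ref{thm:quant} and \eqref{eq:lip} let us replace $R$ by a signal with few distinct values. We therefore fix an order cone $K$ and a signal $r\in K$ with at most $N$ distinct values. In this section, $y=r+z$ and $p=\Pi_K(y)$.

We call the open intervals between consecutive values of $r$ its \emph{gaps}. There are at most $N-1$ of them. Let gap $j$ have midpoint $c_j$ and half-width $t_j$. For a threshold $\theta\in\RR$, define
\begin{align}
A_\theta=\{i:p_i>\theta\},\qquad B_\theta=\{i:r_i>\theta\},\qquad
g_K(\theta)=\max_{A}\,(y-\theta)(A)-(y-\theta)(B_\theta),\label{eq:g}
\end{align}
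where the maximum is over the upper sets of $K$. Unlike the risk, this quantity is monotone in the cone:
\begin{align}
0\le g_{K'}(\theta)\le g_K(\theta)\qquad\text{if }r\in K'\subseteq K.\label{eq:mono}
\end{align}

\subsection{Threshold Decomposition}

The following property of level sets is classical \cite{barlow,jmz}. For a total order, it is the two-level case of the fact that rounding the isotonic fit solves the quantized isotonic problem \cite{gg}.

\begin{lemma}\label{lem:level}
The maximum in \eqref{eq:g} is attained at $A_\theta$, and it equals $\sum_i(p_i-\theta)_+$.
\begin{proof}
For an upper set $A$, \eqref{eq:kkt} gives $(y-\theta)(A)\le(p-\theta)(A)\le\sum_i(p_i-\theta)_+$. The set $A_\theta$ is an upper set and a union of level sets of $p$. By Lemma~\ref{lem:avg}, both inequalities are equalities for it.
\end{proof}
\end{lemma}

We will use the quantities
\begin{align}
\Gamma_K=2\int_\RR\E g_K(\theta)\,d\theta,\qquad T_j=\E g_K(c_j),\qquad F_j=\E\,(p-y)(B_{c_j}).
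\end{align}

\begin{lemma}\label{lem:dec}
We have $0\le F_j\le T_j$ and
\begin{align}
\Gamma_K&=\rho_K(r)+4\sum_jt_jF_j,\label{eq:gamma}\\
\sum_jt_j^{\,q}\,T_j&\le\E\sum_i|z_i|\,|p_i-r_i|^q\qquad\text{for every }q\ge1.\label{eq:cross}
\end{align}
\begin{proof}
Since $B_\theta$ is an upper set, \eqref{eq:kkt} and Lemma~\ref{lem:level} give
\begin{align*}
0\le(p-y)(B_\theta)=(p-\theta)(B_\theta)-(y-\theta)(B_\theta)\le g_K(\theta),
\end{align*}
which proves $0\le F_j\le T_j$. Lemma~\ref{lem:level} also gives
\begin{align}
g_K(\theta)=\sum_i(y_i-\theta)\big(\one\{p_i>\theta\}-\one\{r_i>\theta\}\big).\label{eq:gsum}
\end{align}
We integrate each term and use $\ip{y-p}{p}=0$ to get
\begin{align*}
2\int_\RR g_K(\theta)\,d\theta=\|y-r\|^2-\|y-p\|^2=\|p-r\|^2+2\ip{p-y}{r}.
\end{align*}
The vector $r$ is a constant plus $\sum_j2t_j\one_{B_{c_j}}$, and $p-y$ sums to zero. Taking expectations proves \eqref{eq:gamma}.

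By \eqref{eq:gsum}, an item of $A_\theta\setminus B_\theta$ contributes at most $z_i$ to $g_K(\theta)$, and an item of $B_\theta\setminus A_\theta$ contributes at most $-z_i$. Hence
\begin{align*}
g_K(c_j)\le\sum_{i\in A_{c_j}\triangle B_{c_j}}|z_i|.
\end{align*}
If $i\in A_{c_j}\triangle B_{c_j}$, then one half of gap $j$ lies between $r_i$ and $p_i$. So, for a fixed $i$, the half-widths of all such gaps sum to at most $|p_i-r_i|$. Their $q$-th powers then sum to at most $|p_i-r_i|^q$, which proves \eqref{eq:cross}.
\end{proof}
\end{lemma}

\subsection{The Price of the Complete Ranking}

\begin{lemma}\label{lem:walk}
Let $C\ni r$ be a ranking cone. If $\theta$ lies in gap $j$, at distance $\mu$ from the nearer endpoint, then
\begin{align*}
\E g_C(\theta)\le\min\left\{\frac1{2\mu}+\frac1{2t_j},\ 2\sqrt n\right\}.
\end{align*}
\begin{proof}
The upper sets of $C$ are the prefixes of the ranking. Let $\mu_1$ and $\mu_2$ be the distances from $\theta$ to the lower and the upper endpoint of the gap. Extending the prefix $B_\theta$ by $l$ items gains at most $W_l-\mu_1l$, and shortening it by $l$ items gains at most $W'_l-\mu_2l$. Here $W$ and $W'$ are standard Gaussian random walks of length at most $n$. Thus
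\begin{align*}
g_C(\theta)\le\max_{l\ge0}(W_l-\mu_1l)+\max_{l\ge0}(W'_l-\mu_2l).
\end{align*}
Embed each walk in a Brownian motion, for which $\E\sup_{s\ge0}(W_s-\mu s)=1/(2\mu)$ and $\E\sup_{s\le n}W_s\le\sqrt n$. The claim follows because one of $\mu_1,\mu_2$ equals $\mu$ and the other is at least $t_j$.
\end{proof}
\end{lemma}

\begin{proposition}\label{prop:step}
If $C$ is a ranking cone with $r\in C\subseteq K$, then
\begin{align*}
\rho_C(r)\le2\rho_K(r)+N\left(\tfrac12\ln(n\ln n)+8\right).
\end{align*}
\begin{proof}
By \eqref{eq:gamma} for the cone $C$, it suffices to bound $\Gamma_C$. The symbols $p$, $A_\theta$ and $T_j$ continue to refer to $K$.

Let $\mu(\theta)$ be the distance from $\theta$ to the nearest value of $r$. Let $c(\theta)=c_j$ on gap $j$, and let $c(\theta)$ be $+\infty$ above and $-\infty$ below the range of $r$. By \eqref{eq:gsum}, $g_K(s)$ vanishes for large $|s|$, so we set $g_K(\pm\infty)=0$. On each gap and each of the two outer rays, $B_s$ is constant. By Lemma~\ref{lem:level}, $g_K$ is continuous and piecewise linear there, with slope $|B_s|-|A_s|$. Together with \eqref{eq:mono}, this gives
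\begin{align}
g_C(\theta)\le g_K(\theta)\le g_K(c(\theta))+h(\theta),\qquad h(\theta)=\left|\int_\theta^{c(\theta)}|A_s\triangle B_s|\,ds\right|.\label{eq:h}
\end{align}
We apply Fubini's theorem on each half of a gap and on each ray. Since $\mu(s)\le|s-r_i|$ for every $i$,
\begin{align}
2\int_\RR h(\theta)\,d\theta=2\int_\RR\mu(s)\,|A_s\triangle B_s|\,ds
\le\sum_i2\int_{r_i}^{p_i}(s-r_i)\,ds=\|p-r\|^2.\label{eq:hint}
\end{align}

On the outer rays, \eqref{eq:h} reads $g_C\le h$. On gap $j$, let $D_j=\min\{2\sqrt n,T_j\}$. Then \eqref{eq:h} and Lemma~\ref{lem:walk} give
\begin{align*}
\E g_C(\theta)\le\min\left\{\frac1{2\mu(\theta)},D_j\right\}+\frac1{2t_j}+\E h(\theta).
\end{align*}
Write $\ln_+x=\ln\max\{x,1\}$. We have $\int_0^t\min\{1/\mu,2D\}\,d\mu\le1+\ln_+(2Dt)$ and $D_j^2\le2\sqrt n\,T_j$. Integrating over both halves of every gap and using \eqref{eq:hint}, we obtain
\begin{align}
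\Gamma_C\le\rho_K(r)+\sum_j\Big(4+\ln_+\big(8\sqrt n\,t_j^2T_j\big)\Big).\label{eq:gc}
\end{align}

Let $\kappa=\sqrt{8\ln n}>2$. Then $\Pr(\|z\|_\infty>\kappa)\le2n^{-3}$, and $\E\|z\|^6\le15n^3$. By \eqref{eq:cross} with $q=2$, the bound $\|p-r\|\le\|z\|$ and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_jt_j^2T_j\le\kappa\rho_K(r)+\E\big[\|z\|^3\one\{\|z\|_\infty>\kappa\}\big]\le\kappa\rho_K(r)+\sqrt{30}.
\end{align*}
Finally, $\ln_+(8\sqrt n\,x)\le\ln(8\sqrt n\,\kappa)+x/\kappa$ for $x\ge0$. Substituting in \eqref{eq:gc} gives
\begin{align*}
\Gamma_C\le2\rho_K(r)+3+(N-1)\big(4+\ln(8\sqrt n\,\kappa)\big).
\end{align*}
The claim follows because $4+\ln(8\sqrt n\,\kappa)\le\frac12\ln(n\ln n)+8$.
\end{proof}
\end{proposition}

\begin{theorem}\label{thm:half}
We have $\Lambda_n\le\frac12\ln n+O((\ln n)^{2/3})$.
\begin{proof}
Let $R\in C\subseteq K$ and $\rho=\rho_K(R)$. Theorem~\ref{thm:quant} with $\alpha=L^{1/6}$ gives a rounding $r\in C$ with
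\begin{align*}
N\le(1+2L^{-1/3})\rho,\qquad\|R-r\|^2=O(L^{1/3})\rho .
\end{align*}
By \eqref{eq:lip}, $\rho_K(r)=O(L^{1/3})\rho$. Proposition~\ref{prop:step} then gives $\rho_C(r)\le(L/2+O(L^{2/3}))\rho$. Using \eqref{eq:lip} once more,
\begin{align*}
\rho_C(R)\le\rho_C(r)+2\sqrt{\rho_C(r)}\,\|R-r\|+\|R-r\|^2\le\big(L/2+O(L^{2/3})\big)\rho,
\end{align*}
as claimed.
\end{proof}
\end{theorem}

\subsection{The Price of Refinement}

\begin{theorem}\label{thm:third}
We have $\Xi_n\le91\,n^{1/3}$.
\begin{proof}
First let $r\in K'\subseteq K$ have at most $N$ distinct values. Since $\E z=0$,
\begin{align*}
F_j=\E\,(p-r)(B_{c_j})\le\sqrt{n\rho_K(r)}.
\end{align*}
Together with $0\le F_j\le T_j$, this gives $F_j\le(n\rho_K(r))^{1/6}T_j^{2/3}$. By \eqref{eq:cross} with $q=3/2$ and H\"older's inequality,
\begin{align*}
\sum_jt_j^{3/2}T_j\le\Big(\E\sum_iz_i^4\Big)^{1/4}\rho_K(r)^{3/4}=(3n)^{1/4}\rho_K(r)^{3/4}.
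\end{align*}
A second use of H\"older's inequality, now over the gaps, yields
\begin{align*}
\sum_jt_jF_j\le(n\rho_K(r))^{1/6}N^{1/3}\Big(\sum_jt_j^{3/2}T_j\Big)^{2/3}\le3^{1/6}(nN)^{1/3}\rho_K(r)^{2/3}.
\end{align*}
By \eqref{eq:mono}, and \eqref{eq:gamma} for both cones,
\begin{align}
\rho_{K'}(r)\le\Gamma_{K'}\le\Gamma_K\le\rho_K(r)+5(nN)^{1/3}\rho_K(r)^{2/3}.\label{eq:nest}
\end{align}

Now let $R\in K'$ be arbitrary and $\rho=\rho_K(R)$. Theorem~\ref{thm:quant} with $\alpha=1$ gives a rounding $r\in K'$ with $N\le3\rho$ and $\|R-r\|^2\le6\rho$. By \eqref{eq:lip}, $\rho_K(r)\le12\rho$, so \eqref{eq:nest} gives $\rho_{K'}(r)\le50n^{1/3}\rho$. By \eqref{eq:lip} again, $\rho_{K'}(R)\le(\sqrt{50}+\sqrt6)^2n^{1/3}\rho\le91n^{1/3}\rho$.
\end{proof}
\end{theorem}

\section{Truthful Coarse Rankings that Attain the Bounds}\label{sec:lower}

Both lower bounds come from one family of staircases. For $k\ge3$, split $[n]$ into consecutive blocks
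\begin{align*}
P_1,\ Q_1,\ P_2,\ Q_2,\ \dots,\ Q_{k-1},\ P_k,\qquad |P_j|=m_j,\quad|Q_j|=b.
\end{align*}
For a step height $\Delta>0$, set $R_i=-j\Delta$ on $P_j$ and on $Q_j$. Let $C=\{x:x_1\ge\dots\ge x_n\}$.

For $J\subseteq[k-1]$, let $K_J$ be the cone of the coarse ranking that follows the order of the indices, has each $Q_j$ with $j\in J$ as a tier, and has every other item as a tier by itself. The upper sets of $K_J$ are the prefixes of $[n]$, and the sets made of all items before $Q_j$ together with a subset of $Q_j$, for $j\in J$. In this section, $K=K_{[k-1]}$. We have
\begin{align*}
R\in C=K_\emptyset\subseteq K_J\subseteq K .
\end{align*}
The corresponding knowledge partitions are truthful, and each refines the next. We also write
\begin{align*}
f_j^\pm=\sum_{i\in Q_j}(\pm z_i)_+\quad(1\le j<k),\qquad f_0^-=f_k^+=0 .
\end{align*}
For $1\le j<k$, these sums have mean $b/\sqrt{2\pi}$ and variance at most $b/2$.

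The complete ranking overfits near the two ends of each step, which costs a logarithm per step. Under $K$, the items of $Q_j$ with positive noise push the end of $P_j$ up, and those with negative noise push the start of $P_{j+1}$ down. We show that this removes the logarithm.

\subsection{Risk Analysis}

\begin{lemma}\label{lem:coarse}
If $8L\sqrt{\max_jm_j}\le b\le\min_jm_j$, then, as $n\to\infty$,
\begin{align*}
\sqrt{\rho_K(R)}\le\Bigg(\sum_{j=1}^k\Big(1+\frac b{m_j}\Big)\Bigg)^{1/2}
+O\left(\Big(kb\Delta^2+L^3+\frac{b^2}{m_1}+\frac{b^2}{m_k}\Big)^{1/2}\right).
\end{align*}
\begin{proof}
Let $\mathcal E$ be the event that $|z(I)|\le L\sqrt{|I|}$ for all intervals $I\subseteq[n]$, and $b/4\le f_j^\pm\le b$ for all $1\le j<k$. Each $f_j^\pm$ is a $\sqrt b$-Lipschitz function of $z$. By Gaussian concentration,
\begin{align*}
\Pr(\mathcal E^c)\le2n^2e^{-L^2/2}+4ne^{-b/100}.
\end{align*}
The hypothesis implies $b\ge64L^2$, so this probability decays faster than any power of $n$. The loss is at most $\|z\|^2$, so $\mathcal E^c$ contributes $o(1)$ to the risk. From now on we work on $\mathcal E$. We construct vectors $x$ and $w$ such that $x=\Pi_K(x+w)$, with $x$ close to $R$ and $w$ close to $z$.

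\emph{Fits on the blocks.} Let $\tilde z^{(j)}$ be the restriction of $z$ to $P_j$, with $f_{j-1}^-$ subtracted from its first entry and $f_j^+$ added to its last entry. Let $u^{(j)}$ be the projection of $\tilde z^{(j)}$ onto the nonincreasing vectors.

For $1<j<k$, the mean of $\tilde z^{(j)}$ is $d_j=(z(P_j)+f_j^+-f_{j-1}^-)/m_j$. If $I$ is a nonempty proper prefix of $P_j$ and $\lambda=|I|/m_j$, then
\begin{align*}
(\tilde z^{(j)}-d_j)(I)=z(I)-\lambda z(P_j)-(1-\lambda)f_{j-1}^--\lambda f_j^+\le2L\sqrt{m_j}-b/4\le0 .
\end{align*}
By \eqref{eq:kkt}, $u^{(j)}$ is therefore the constant $d_j$.

For $j=1$, we use the min-max formula \cite{rwd},
\begin{align*}
u_i^{(1)}=\min_{s\le i}\ \max_{l\ge i}\ \frac{\tilde z_s^{(1)}+\dots+\tilde z_l^{(1)}}{l-s+1}.
\end{align*}
Taking $l=m_1$ for a lower bound and $s=1$ for an upper bound gives
\begin{align}
0\le u_i^{(1)}\le\frac L{\sqrt i}+\frac b{m_1}.\label{eq:end}
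\end{align}
Hence $\|u^{(1)}\|^2=O(L^3+b^2/m_1)$, and the last entry of $u^{(1)}$ is at most $2b/m_1$. Symmetrically, $u^{(k)}\le0$, $\|u^{(k)}\|^2=O(L^3+b^2/m_k)$, and the first entry of $u^{(k)}$ is at least $-2b/m_k$.

\emph{The vectors $x$ and $w$.} Set $w=z-u^{(j)}$ on each $P_j$, and $w=z$ on each $Q_j$. Set $x=R+u^{(j)}$ on $P_j$ for $j\in\{1,k\}$, and $x=R$ on the other blocks $P_j$. For $i\in Q_j$, let $x_i$ be the last entry of $x$ on $P_j$ if $z_i>0$, and the first entry of $x$ on $P_{j+1}$ otherwise. Since $u^{(1)}\ge0\ge u^{(k)}$, we have $x\in K$.

We check the other conditions of \eqref{eq:kkt}. We have $w(P_j)=f_{j-1}^--f_j^+$ and $w(Q_j)=f_j^+-f_j^-$. So $w$ sums to $-f_{j-1}^-$ over the items before $P_j$, and to $-f_j^+$ over the items up to the end of $P_j$. In particular, $w([n])=0$. A subset of $Q_j$ adds at most $f_j^+$ to the latter sum, which leaves it nonpositive. The sum of $w$ over a prefix ending strictly inside $P_j$ equals a prefix sum of $\tilde z^{(j)}-u^{(j)}$, which is nonpositive by \eqref{eq:kkt}. Thus $w(A)\le0$ for all upper sets $A$ of $K$. Moreover, by the definition of $x$ on the tiers,
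\begin{align*}
\ip wx=\sum_{j=1}^k\ip{\tilde z^{(j)}-u^{(j)}}{x|_{P_j}}=0,
\end{align*}
because each $x|_{P_j}$ differs from $u^{(j)}$ by a constant. Hence $x=\Pi_K(x+w)$.

\emph{The error.} Since $\Pi_K$ is $1$-Lipschitz,
\begin{align*}
\|\Pi_K(y)-R\|\le\|y-x-w\|+\|x-R\|\le\|z-w\|+2\|x-R\|.
\end{align*}
For the first term,
\begin{align*}
\|z-w\|\le\Big(\sum_{1<j<k}m_jd_j^2\Big)^{1/2}+\|u^{(1)}\|+\|u^{(k)}\|.
\end{align*}
The variables $z(P_j)$, $f_j^+$ and $f_{j-1}^-$ are independent and $\E d_j=0$, so $\E[m_jd_j^2]\le1+b/m_j$. For the second term, $|x_i-R_i|\le\Delta$ on the tiers, apart from an extra $2b/m_1$ on $Q_1$ and $2b/m_k$ on $Q_{k-1}$. Since $b\le m_1$ and $b\le m_k$,
\begin{align*}
\|x-R\|^2=O\big(kb\Delta^2+L^3+b^2/m_1+b^2/m_k\big).
\end{align*}
Minkowski's inequality completes the proof.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:chain}
If $\Delta\le2$ and $m=\min_jm_j$, then
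\begin{align*}
\rho_C(R)\ge(k-1)\left(\ln\frac{m\Delta^2}{16}-4\right).
\end{align*}
\begin{proof}
We apply Section~\ref{sec:thr} to the cone $C$ and the signal $r=R$. It has $k-1$ gaps of half-width $t=\Delta/2\le1$. By Lemmas~\ref{lem:dec} and~\ref{lem:walk}, $F_j\le T_j\le1/t$. So \eqref{eq:gamma} gives $\rho_C(R)\ge\Gamma_C-4(k-1)$.

Let $\theta$ lie in a gap, at distance $\mu\le t$ from an endpoint. At least $m$ items have that endpoint as their quality. Moving the end of the prefix $B_\theta$ through these items shows that $g_C(\theta)\ge\max_{0\le l\le m}(W_l-\mu l)$, where $W$ is a standard Gaussian random walk. Kac's identity \cite{kac,spitzer} states that $\E\max_{0\le l\le m}X_l=\sum_{l=1}^m\E(X_l)_+/l$ for a random walk $X$ with $X_0=0$ and i.i.d.\ integrable steps. With $Z\sim\mathcal N(0,1)$, it gives
\begin{align*}
\E g_C(\theta)\ge\sum_{l=1}^m\E\big(Z/\sqrt l-\mu\big)_+ .
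\end{align*}
For $s\ge0$, we have $\E(Z-s)_+^2\le\frac12e^{-s^2/2}$. Therefore, each half of a gap contributes to $\Gamma_C$ at least
\begin{align*}
\sum_{l=1}^m\frac{\E Z_+^2-\E(Z-t\sqrt l)_+^2}{l}
\ge\sum_{l=1}^m\frac{1-e^{-lt^2/2}}{2l}
\ge\frac{\ln m+\ln(1-e^{-t^2/2})}2\ge\frac12\ln\frac{mt^2}4 .
\end{align*}
There are $2(k-1)$ such halves, which proves the claim.
\end{proof}
\end{lemma}

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:lambda}
We have
\begin{align*}
\tfrac12\ln n-O(\ln\ln n)\le\Lambda_n\le\tfrac12\ln n+O\big((\ln n)^{2/3}\big),
\end{align*}
and the lower bound is attained against a truthful coarse ranking.
\begin{proof}
The upper bound is Theorem~\ref{thm:half}. For the lower bound, choose
\begin{align*}
k=\lceil L^5\rceil,\qquad b=\big\lceil8L\sqrt{n/k}\,\big\rceil,\qquad\Delta=\frac1{L\sqrt b},
\end{align*}
and take the sizes $m_j$ as equal as possible. For large $n$, we have $b\le n/(2k)\le m_j\le n/k$, so Lemma~\ref{lem:coarse} applies. Here $b/m_j=o(1/L)$, and each of $kb\Delta^2$, $L^3$ and $b^2/m_j$ is $O(k/L^2)$. Hence
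\begin{align*}
\rho_K(R)\le k\big(1+O(1/L)\big).
\end{align*}
On the other hand, $\ln(m\Delta^2)=L/2-O(\ln L)$. Lemma~\ref{lem:chain} gives $\rho_C(R)\ge(k-1)(L/2-O(\ln L))$, and we divide the two bounds.
\end{proof}
\end{theorem}

\begin{theorem}\label{thm:xi}
We have $\Xi_n=\Theta(n^{1/3})$, and the lower bound is attained by two truthful coarse rankings, one of which refines the other.
\begin{proof}
The upper bound is Theorem~\ref{thm:third}. For the lower bound, let $n$ be large and choose
\begin{align*}
k=\lfloor n^{1/3}/4\rfloor,\qquad b=\lfloor n^{2/3}\rfloor,\qquad\Delta=n^{-1/3}.
\end{align*}
Set $m_j=b$ for $1<j<k$, and divide the remaining items as evenly as possible between $P_1$ and $P_k$. Then $m_1,m_k\ge n/5$, and Lemma~\ref{lem:coarse} gives $\rho_K(R)=O(n^{1/3})$.

Let $s=\lceil2n^{1/6}\rceil$, let $J$ be the set of multiples of $2s$ in $[k-1]$, and let $K'=K_J$. Then $|J|=\Theta(n^{1/6})$. Put $p=\Pi_{K'}(y)$. By Lemma~\ref{lem:level} with $r=R$,
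\begin{align*}
G(\theta):=\E g_{K'}(\theta)=\E\sum_i(p_i-\theta)_+-\sum_i(R_i-\theta)_+ .
\end{align*}
We show that $G$ oscillates. Fix $j\in J$ other than the largest element of $J$, and put $\theta_j=-j\Delta$.

At $\theta=\theta_j$, use in \eqref{eq:g} the upper set made of all items before $Q_j$ and the items of $Q_j$ with positive noise. This gives
\begin{align}
G(\theta_j)\ge\E f_j^+=b/\sqrt{2\pi}.\label{eq:high}
\end{align}

Next, let $\theta=-j_0\Delta$ with $j_0=j\pm s\in[k]$. Let $Z^*\ge0$ be the largest prefix sum of $z$, so that $\E Z^*\le\sqrt n$. Every prefix $A$ satisfies $(y-\theta)(A)\le\sum_i(R_i-\theta)_++Z^*$. Any other upper set $A$ of $K'$ splits a tier $Q_{j'}$ with $j'\in J$, and $|j'-j_0|\ge s$. If $j'<j_0$, then $A$ omits the blocks $P_l$ with $j'<l<j_0$. If $j'>j_0$, then $A$ contains the blocks $P_l$ with $j_0<l<j'$. In both cases, $(R-\theta)(A)$ falls short of $\sum_i(R_i-\theta)_+$ by at least $b\Delta s(s-1)/2\ge b$, while $z(A)\le Z^*+f_{j'}^+$. Therefore,
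\begin{align}
G(\theta_j\pm s\Delta)\le\E Z^*+\sum_{j'\in J}\E(f_{j'}^+-b)_+\le\sqrt n+|J|\le2\sqrt n.\label{eq:low}
\end{align}
Here we used $(x-a)_+\le x^2/(4a)$ with $x=f_{j'}^+-\E f_{j'}^+$ and $a=b-\E f_{j'}^+\ge b/2$.

Now consider the tent functions
\begin{align*}
\psi_j(x)=(x-\theta_j+s\Delta)_+-2(x-\theta_j)_++(x-\theta_j-s\Delta)_+ .
\end{align*}
By \eqref{eq:high} and \eqref{eq:low},
\begin{align*}
\E\sum_i\big(\psi_j(R_i)-\psi_j(p_i)\big)=2G(\theta_j)-G(\theta_j-s\Delta)-G(\theta_j+s\Delta)\ge b/2 .
\end{align*}
The tents are $1$-Lipschitz and their supports have disjoint interiors, so they satisfy \eqref{eq:tent}. Summing over $j$ gives
\begin{align*}
\E\|p-R\|_1\ge(|J|-1)\,b/2=\Omega(n^{5/6}).
\end{align*}
By the Cauchy--Schwarz inequality, $\rho_{K'}(R)\ge(\E\|p-R\|_1)^2/n=\Omega(n^{2/3})$. Hence $\rho_{K'}(R)/\rho_K(R)=\Omega(n^{1/3})$.
\end{proof}
\end{theorem}

\begin{remark}
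The ties in these examples are not essential. By \eqref{eq:lip}, the risks are continuous in $R$, so both lower bounds also hold for strictly decreasing signals. The tier sizes, however, are matched to the signal. We do not claim that an organizer who knows nothing about $R$ can obtain the same gain.
\end{remark}

\begin{remark}
By Theorems~\ref{thm:all} and~\ref{thm:lambda}, the worst ratio between the Isotonic Mechanism and an arbitrary truthful knowledge partition is $\Theta(\log n)$. Our proof of the constant $\frac12$ uses the convexity of the competitor. If nonconvex ordinal sets are allowed, we only locate the leading constant between $\frac12$ and $1$. All of our results assume Gaussian noise.
\end{remark}

Thus, under Gaussian noise, refining a truthful question can cost a polynomial factor in accuracy, while refining it all the way to the complete ranking costs at most a logarithmic one.

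\end{document}
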